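# A SHORT PROOF OF THE UNIFORM STRONG CONSISTENCY OF LOCAL POLYNOMIAL REGRESSION UNDER FIXED DESIGN AND MIXING CONDITIONS

Claude

*Autonomous unpublished manuscript*

Key Words: local polynomial fitting; strong mixing; uniform convergence rates; summation by parts.

## ABSTRACT

Francisco-Fernández, Vilar-Fernández and Vilar-Fernández obtained the almost sure uniform rate $h_n^{p+1}+(\ln n/(nh_n))^{1/2}$ for local polynomial regression of degree $p$. The setting is a regular fixed design, a smooth regression function, and a stationary strongly mixing sequence of errors with a moment of order greater than two, under conditions linking the bandwidth to the moments and the mixing rate. A short proof of their theorem is given here. It needs no covering argument, coupling theorem or Bernstein-type inequality, and the only facts about mixing that it quotes are two classical covariance bounds. For AR(1) errors with independent innovations and a strongly consistent pilot fit, the same rate for the feasible estimator follows from a deterministic comparison.

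## 1. INTRODUCTION AND DEFINITIONS

Suppose that a function $m$ is observed with noise,

$$Y_{t,n}=m(x_{t,n})+\epsilon_t,\qquad 1\le t\le n, \tag{1.1}$$

where $\{\epsilon_t,\ t\in\mathbb Z\}$ is strictly stationary and centered. The design interval is normalized to $[0,1]$, and the design points are quantiles of a density $f$ on it:

$$\int_0^{x_{t,n}}f(y)\,dy=\frac{t-1}{n-1}. \tag{1.2}$$

Dependence is measured by the strong mixing coefficient $\alpha(k)$, the supremum of $|P(F\cap G)-P(F)P(G)|$ over $F\in\sigma(\epsilon_t:t\le0)$ and $G\in\sigma(\epsilon_t:t\ge k)$.

The target is the vector $\beta(x)=(m^{(j)}(x)/j!)_{0\le j\le p}$. Given a kernel $K$ and a bandwidth $h_n$, let $X$ be the matrix with entries $(x_{t,n}-x)^j$, $1\le t\le n$, $0\le j\le p$. Let $W$ be the diagonal matrix with entries $(nh_n)^{-1}K((x_{t,n}-x)/h_n)$, and let $Y$ be the vector of responses. The local polynomial regression (LPR) estimator is

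$$\hat\beta_n(x)=(X^\top WX)^{-1}X^\top WY. \tag{1.3}$$

Its component of index $j$, multiplied by $j!$, is denoted by $\hat m_n^{(j)}(x)$. The main theorem of (1), Theorem 1 there, gives the almost sure rate of $\hat\beta_n$ uniformly on a compact set. The purpose of this paper is to prove that theorem more simply.

A second estimator, introduced in (2), is designed for errors satisfying

$$\epsilon_t=\rho\epsilon_{t-1}+e_t,\qquad |\rho|<1. \tag{1.4}$$

For $|r|\le1$, define the matrix $P_r$ by $(P_ry)_1=\sqrt{1-r^2}\,y_1$ and $(P_ry)_t=y_t-ry_{t-1}$ for $2\le t\le n$. Put

$$\hat\beta_{r,n}(x)=(X^\top P_r^\top WP_rX)^{-1}X^\top P_r^\top WP_rY. \tag{1.5}$$

The choice $r=0$ gives (1.3), and $r=\rho$ gives the generalized estimator. The feasible (FLPR) estimator $\hat\beta_{F,n}$ corresponds to $r=\hat\rho_n$, where

$$\hat\rho_n=\frac{\sum_{t<n}\hat\epsilon_t\hat\epsilon_{t+1}}{\sum_{t\le n}\hat\epsilon_t^{\,2}},\qquad \hat\epsilon_t=Y_{t,n}-\tilde m_n(x_{t,n}), \tag{1.6}$$

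and $\tilde m_n$ is a pilot estimator of $m$.

Earlier proofs of such rates share a common plan. In (1) the errors are truncated, the compact set is covered by short intervals, and each kernel sum is cut into blocks. Rio's coupling theorem (3) then replaces the blocks by independent copies, and Bernstein's inequality is applied with a variance estimate taken from a previous paper. Masry (4) argued similarly for random design. Hansen (5) and Kristensen (6), also for random design, shortened the argument by quoting an exponential inequality of Liebscher (7), which itself rests on Rio's coupling. The closest recent work is that of Matsuoka and Torrent (8), who apply truncation and the same inequality on an equally spaced design. They allow nonstationary triangular arrays, and their almost sure result requires more than four moments.

The present proof has two steps. First, summation by parts bounds the stochastic error, for all $x$ at once, by unweighted sums of the errors over intervals of indices. Second, these sums are controlled by Markov's inequality for products that have mean one. Blocks are still used, but the mixing error is a single random variable shared by all the intervals, so it stays outside the union bound. No truncated error has to be recentered or have its variance estimated.

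The separate devices are known. Integration or summation by parts was used for kernel estimators by Nadaraya (9), and for trend estimation by Wu and Zhao (10). The eigenvalue bound below is of the kind found in Section 1.6 of Tsybakov (11). Dividing exponentials by their conditional means is standard in martingale theory; see Freedman (12) and Zhang (13). Capping a variable from above before exponentiating goes back to Fuk and Nagaev (14), and the form used here is close to that of Catoni (15). Conditioning a mixing sequence on its distant past appears in McLeish (16) and, for density estimation under $\rho$-mixing, in Zhao and Lin (17). The contribution of this paper is their combination.

One point of interpretation matters. The errors in (1) are written as an array $\varepsilon_{t,n}$ whose $n$th row has the law of $(\epsilon_1,\dots,\epsilon_n)$, but the truncation step there treats the rows as segments of one sequence, as in (1.1). The proof given here covers (1.1) and, more generally, every array for which that step is valid. For arbitrary arrays the statement is false, as Example 1 shows.

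Section 2 states the results for the LPR estimator and Section 3 those for the FLPR estimator. The proofs are collected in Section 4.

## 2. UNIFORM STRONG CONSISTENCY OF THE LPR ESTIMATOR

Write

$$h=h_n,\qquad N=nh_n,\qquad \theta_n=(\ln n/N)^{1/2},\qquad H=\operatorname{diag}(1,h,\dots,h^p).$$

For fixed $x$, put $u_t=(x_{t,n}-x)/h$, $k_t=K(u_t)$ and $z_t=z(u_t)$, where $z(u)=(1,u,\dots,u^p)^\top$. Let $R_t=m(x_{t,n})-z_t^\top H\beta(x)$ be the Taylor remainder. Substituting $Y_{t,n}=z_t^\top H\beta(x)+R_t+\epsilon_t$ in (1.3) gives

$$H\big(\hat\beta_n(x)-\beta(x)\big)=\Gamma^{-1}T,\qquad \Gamma=\frac1N\sum_{t=1}^nk_tz_tz_t^\top,\qquad T=\frac1N\sum_{t=1}^nk_tz_t(R_t+\epsilon_t). \tag{2.1}$$

The assumptions are numbered as in (1).

**A.1.** $K$ is symmetric, nonnegative, Lipschitz and not identically zero, and it vanishes outside some interval $[-a,a]$.

**A.2.** $h_n>0$, $h_n\to0$ and $nh_n\to\infty$.

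**A.3.** $A\subset[0,1]$ is compact, and $f$ lies between two positive constants on $[0,1]$.

**A.4.** $m^{(p+1)}$ exists on a neighborhood of $A$ in $[0,1]$ and is continuous at every point of $A$.

**A.5.** $E|\epsilon_1|^\delta<\infty$ for some $\delta>2$.

**A.6.** $\sum_kk\,\alpha(k)^{1-2/\delta}<\infty$.

**A.7.** With $M_n=(n\ln n\,(\ln\ln n)^{1+\gamma})^{1/\delta}$ for some $0<\gamma<1$, the sequences

$$b_n=\frac1{\theta_nM_n},\qquad \gamma_n=\Big(\frac{nM_n^2}{h_n^3\ln n}\Big)^{1/2}$$

tend to infinity, and

$$\sum_n\frac{n\gamma_n}{b_n}\Big(\frac{nM_n^2}{h_n\ln n}\Big)^{1/2}\alpha(b_n)<\infty.$$

A noninteger argument of $\alpha$ may be rounded either way. Assumption A.4 includes the differentiability that (1) assumes for its Taylor expansion. In (1) the matrix $X^\top WX$ is also assumed invertible on $A$, which forces $A$ into the design interval. Here invertibility for large $n$ is proved, and $A$ may contain the endpoints.

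Only the following consequences of A.6 and A.7 are used:

$$\sum_k\alpha(k)^{1-2/\delta}<\infty,\qquad b_n\to\infty,\qquad \sum_n\frac n{b_n}\,\alpha(b_n)<\infty. \tag{2.2}$$

The last one holds because the two factors dropped from the series in A.7 tend to infinity.

By A.5, $\sum_{t\ge1}P(|\epsilon_t|>t^{1/\delta})\le E|\epsilon_1|^\delta<\infty$. Since $M_n\ge n^{1/\delta}$ for large $n$, the Borel–Cantelli lemma shows that almost surely

$$\max_{1\le t\le n}|\epsilon_t|\le M_n\quad\text{for all large }n. \tag{2.3}$$

Below, $I$ denotes a set of consecutive integers in $\{1,\dots,n\}$, $|I|$ is its cardinality, and $S(I)=\sum_{t\in I}\epsilon_t$. The letters $c$ and $C$ denote positive nonrandom constants, independent of $n$, $x$ and $I$, whose values may change from one occurrence to the next. The first proposition is deterministic.

**PROPOSITION 1.** *Under A.1–A.4, for all large $n$ and all $x\in A$, the matrix $\Gamma$ is invertible, and*

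$$\|\Gamma^{-1}\|\le C,\qquad \|T\|\le Ch^{p+1}+\frac CN\max_{|I|\le CN}|S(I)|. \tag{2.4}$$

The second involves neither the kernel nor the design.

**PROPOSITION 2.** *Under A.5 and (2.2), almost surely, for all large $n$ and all $I$,*

$$|S(I)|\le C\theta_n(N+|I|). \tag{2.5}$$

Inserting (2.5) in (2.4) and using (2.1) gives the main theorem of (1).

**THEOREM 1.** *In model (1.1), under A.1–A.7,*

$$\sup_{x\in A}\big\|H\big(\hat\beta_n(x)-\beta(x)\big)\big\|=O(h_n^{p+1})+O\Big(\Big(\frac{\ln n}{nh_n}\Big)^{1/2}\Big)\quad\text{almost surely.} \tag{2.6}$$

*The conclusion remains true if A.6 and A.7 are replaced by (2.2).*

The individual components give the rates for the derivatives.

**COROLLARY 1.** *Under the assumptions of Theorem 1, for $0\le j\le p$,*

$$\sup_{x\in A}\big|\hat m_n^{(j)}(x)-m^{(j)}(x)\big|=O(h_n^{p+1-j})+O\Big(\Big(\frac{\ln n}{nh_n^{1+2j}}\Big)^{1/2}\Big)\quad\text{almost surely.}$$

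To compare the conditions, take $h_n=(\ln n/n)^\phi$ with $0<\phi<1-2/\delta$, and suppose that $\alpha(k)=O(k^{-\kappa})$. Then $b_n=n^{s+o(1)}$ with $s=(1-\phi)/2-1/\delta$. Hence (2.2) holds if $\kappa s>(3+\phi)/2+1/\delta$, whereas the condition given in (1) is $\kappa s>5(1+\phi)/2+3/\delta$.

**REMARK 1.** Replace $\epsilon_t$ in (1.1) by an array $\varepsilon_{t,n}$ whose $n$th row has the law of $(\epsilon_1,\dots,\epsilon_n)$. Apart from (2.3), each probability estimate in the proof of Theorem 1 concerns a single row. The theorem therefore holds, with the same proof, whenever almost surely $\max_t|\varepsilon_{t,n}|\le M_n$ for all large $n$. This is the property used in the proof of Proposition 3 of (1). It holds for every such array if $E|\epsilon_1|^{2\delta}<\infty$, since then $\sum_nnP(|\epsilon_1|^\delta>n)<\infty$. It cannot simply be omitted.

**EXAMPLE 1.** *Take $p=0$, $m=0$, $f=1$, $A=\{1/2\}$, $K(u)=\max(1-|u|,0)$ and $h_n=n^{-1/4}$. Let the $\varepsilon_{t,n}$ be independent over both indices and symmetric, with $P(|\varepsilon_{t,n}|>y)=y^{-3}$ for $y\ge1$. Then A.1–A.7 hold with $\delta=2.8$, but (2.6) fails with probability one.*

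## 3. UNIFORM STRONG CONSISTENCY OF THE FLPR ESTIMATOR

The estimators (1.5) need no new exponential bound, because they are deterministically close to the LPR estimator.

**PROPOSITION 3.** *Assume A.1–A.4 and fix $r_0\in[0,1)$. For all large $n$, all $x\in A$ and all $r\in[-1,r_0]$, the estimator $\hat\beta_{r,n}(x)$ exists and*

$$\big\|H\big(\hat\beta_{r,n}(x)-\hat\beta_n(x)\big)\big\|\le\frac CN\Big(h^{p+1}+\max_{1\le t\le n}|\epsilon_t|\Big), \tag{3.1}$$

*where $C$ depends on $r_0$ but not on $r$.*

The errors are not assumed to be mixing in this section. The following assumptions are used instead.

**A.7′.** $b_n\to\infty$.

**A.8.** The errors satisfy (1.4), where the $e_t$ are independent and identically distributed, with mean zero and positive variance.

**A.9.** $n^{-1}\sum_{t=1}^n(\tilde m_n(x_{t,n})-m(x_{t,n}))^2\to0$ almost surely.

Independence of the innovations is also used in (1), in the proof of its Proposition 6. Assumption A.9 specifies the sense in which the pilot is consistent.

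**THEOREM 2.** *In model (1.1), under A.1–A.5, A.7′ and A.8, for every $r_0\in[0,1)$,*

$$\sup_{-1\le r\le r_0}\ \sup_{x\in A}\big\|H\big(\hat\beta_{r,n}(x)-\beta(x)\big)\big\|=O(h_n^{p+1}+\theta_n)\quad\text{almost surely.} \tag{3.2}$$

This includes the generalized estimator. The case $r=0$ shows that the LPR pilot satisfies A.9 whenever the assumptions of Theorem 2 hold with $A=[0,1]$.

**THEOREM 3.** *Under the assumptions of Theorem 2 and A.9, the bound (2.6) holds for $\hat\beta_{F,n}$. Moreover,*

$$\sup_{x\in A}\big\|H\big(\hat\beta_{F,n}(x)-\hat\beta_{\rho,n}(x)\big)\big\|=O(M_n/N)=o(\theta_n)\quad\text{almost surely.} \tag{3.3}$$

**COROLLARY 2.** *Under the assumptions of Theorem 3, the FLPR estimators of $m^{(j)}$, $0\le j\le p$, attain the rates of Corollary 1.*

These statements correspond to Theorems 2–4 and Corollary 2 of (1). Theorem 3 of (1), the counterpart of (3.3), is stated without A.5 and A.7′, although its proof invokes a proposition that assumes both. No claim is made here without those two assumptions.

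## 4. PROOFS

The first two proofs establish Theorem 1.

**PROOF OF PROPOSITION 1.**

By (1.2) and A.3,

$$c/N\le u_{t+1}-u_t\le C/N. \tag{4.1}$$

Thus $I_x=\{t:|u_t|\le a\}$ consists of at most $CN$ consecutive integers, and $k_t=0$ outside it.

For a unit vector $v$, let $\varphi(u)=K(u)(v^\top z(u))^2$. By A.1, $\int|\varphi'|\le C$ uniformly in $v$. On $[u_t,u_{t+1}]$ we have $\varphi\le\varphi(u_t)+\int_{u_t}^{u_{t+1}}|\varphi'|$. Integrating, summing over $t$ and using (4.1),

$$\int_{u_1}^{u_n}\varphi(u)\,du\le C\,v^\top\Gamma v+C/N.$$

Once $2ah\le1$, the interval $[u_1,u_n]=[-x/h,(1-x)/h]$ contains $[0,a]$ or $[-a,0]$. The integral of $\varphi$ over either of these is a positive definite quadratic form in $v$, because $K$ is positive on a subinterval of each and a nonzero polynomial has finitely many zeros. So the left side is at least $c$. As $N\to\infty$, this proves the bound on $\Gamma^{-1}$.

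By A.4 and compactness, $m^{(p+1)}$ is bounded on a neighborhood of $A$. For large $n$, Taylor's theorem gives

$$|R_t|\le Ch^{p+1}\quad\text{whenever }|u_t|\le a+1. \tag{4.2}$$

The remainders therefore contribute at most $Ch^{p+1}$ to $\|T\|$. For the errors, put $g(u)=K(u)z(u)$ and write $I_x=\{j,\dots,l\}$. Summation by parts gives

$$\sum_{t=j}^lg(u_t)\epsilon_t=g(u_l)S(I_x)+\sum_{t=j}^{l-1}\big(g(u_t)-g(u_{t+1})\big)S(\{j,\dots,t\}).$$

Since the $u_t$ increase, this vector has norm at most $\big(\sup\|g\|+\int\|g'\|\big)\max_{I\subset I_x}|S(I)|$. This proves (2.4). ∎

**PROOF OF PROPOSITION 2.**

We use the covariance inequalities of Ibragimov and Davydov (Theorem A.5 and Corollary A.2 of (18)). If $U$ is measurable with respect to $\sigma(\epsilon_s:s\le t)$ and $V$ with respect to $\sigma(\epsilon_s:s\ge t+k)$, then

$$|\operatorname{Cov}(U,V)|\le4\alpha(k)\|U\|_\infty\|V\|_\infty,\qquad |\operatorname{Cov}(U,V)|\le8\alpha(k)^{1-2/\delta}\|U\|_\delta\|V\|_\delta. \tag{4.3}$$

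The second inequality and (2.2) show that the autocovariances are absolutely summable. Hence $ES(I)^2\le\nu|I|$ for some constant $\nu$.

Put $q=\lceil b_n\rceil$ and $\lambda=\theta_n/2$, so that $\lambda qM_n\le1$ for large $n$. Let $\mathcal F_i=\sigma(\epsilon_t:1\le t\le iq)$, which is trivial for $i\le0$. For $1\le i\le n/q$, define

$$\xi_i=\lambda\sum_{t=(i-1)q+1}^{iq}\epsilon_t,\qquad Z_i=\exp\{\min(\xi_i,1)\},\qquad \mu_i=E(Z_i\mid\mathcal F_{i-2}),\qquad D_i=\mu_i-EZ_i.$$

For every real $y$, $\exp\{\min(y,1)\}\le1+y+y^2$. Since $E\xi_i=0$, it follows that $EZ_i\le1+\nu\lambda^2q$, and so

$$\ln\mu_i\le\mu_i-1\le\nu\lambda^2q+|D_i|. \tag{4.4}$$

Markov's inequality is now applied twice. First, $D_i$ is $\mathcal F_{i-2}$-measurable and $0<Z_i<3$, so (4.3) gives $E|D_i|=\operatorname{Cov}(\operatorname{sgn}D_i,Z_i)\le12\alpha(q)$. Therefore

$$P\Big(\sum_i|D_i|>1\Big)\le12\,\frac n{b_n}\,\alpha(b_n). \tag{4.5}$$

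Second, let $J=\{j,j+2,\dots,l\}$ be any progression of block indices with step two. Each $Z_i/\mu_i$ is $\mathcal F_i$-measurable and has conditional mean one given $\mathcal F_{i-2}$. By successive conditioning, $\prod_{i\in J}Z_i/\mu_i$ has mean one. There are at most $n^2$ progressions, so

$$P\Big(\max_J\prod_{i\in J}\frac{Z_i}{\mu_i}>n^4\Big)\le n^{-2}. \tag{4.6}$$

Both bounds are summable in $n$. Thus almost surely, for all large $n$, neither event occurs and the bound in (2.3) holds. For such $n$ we have $|\xi_i|\le1$, hence $\xi_i=\ln Z_i$. By (4.4), for every $J$,

$$\sum_{i\in J}\xi_i\le4\ln n+\sum_{i\in J}\ln\mu_i\le4\ln n+\nu\lambda^2q|J|+1.$$

The complete blocks contained in an interval $I$ form at most two such progressions. Fewer than $2q$ indices of $I$ remain, and they contribute at most $2\lambda qM_n\le2$ to $\lambda S(I)$. Consequently

$$\lambda S(I)\le8\ln n+\nu\lambda^2|I|+4.$$

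The same argument applies to $\{-\epsilon_t\}$. Dividing by $\lambda=\theta_n/2$ and using $\ln n=N\theta_n^2$ gives (2.5). ∎

**VERIFICATION OF EXAMPLE 1.**

Here $\alpha(k)=0$ for $k\ge1$, $\delta<3$, and $b_n=n^{3/8-1/\delta+o(1)}\to\infty$, so A.1–A.7 hold. The bound (2.6) would say that $\hat m_n(1/2)=O(n^{-1/4})$.

We have $\hat m_n(1/2)=\sum_t\eta_t$, where $\eta_t=k_t\varepsilon_{t,n}/\sum_sk_s$. At least $cn^{3/4}$ of the weights $k_t/\sum_sk_s$ exceed $cn^{-3/4}$, and for each of these indices $P(|\eta_t|>n^{-1/6})\ge cn^{-7/4}$. Lévy's inequality for independent symmetric variables (Proposition 2.3 of (19)) states that $P(\max_t|\eta_t|>y)\le2P(|\sum_t\eta_t|>y)$. Hence, for large $n$,

$$P\big(|\hat m_n(1/2)|>n^{-1/6}\big)\ge c/n.$$

These events are independent, so almost surely infinitely many of them occur. ∎

**PROOF OF PROPOSITION 3.**

As in (2.1), whenever the inverse exists,

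$$H\big(\hat\beta_{r,n}(x)-\beta(x)\big)=\Gamma_r^{-1}T_r,\qquad \Gamma_r=\frac1N\sum_tw_tz_t^\top,\qquad T_r=\frac1N\sum_tw_t(R_t+\epsilon_t),$$

where $w_t$ is the $t$th column of $NH^{-1}X^\top P_r^\top WP_r$. Explicitly,

$$w_t=k_t(z_t-rz_{t-1})-rk_{t+1}(z_{t+1}-rz_t),\qquad 1<t<n.$$

For $t=1$ the first term is replaced by $(1-r^2)k_1z_1$, and for $t=n$ the second term is absent.

Both $w_t$ and $k_t$ vanish unless $t$ or $t+1$ belongs to $I_x$. There are $O(N)$ such indices, and for large $n$ all the arguments $u_{t-1},u_t,u_{t+1}$ involved lie in $[-a-1,a+1]$. On that interval $K$ and $z$ are bounded and Lipschitz. By (4.1), the difference $w_t-(1-r)^2k_tz_t$ is $O(1/N)$ for $1<t<n$, and it is $O(1)$ for $t=1,n$. Hence

$$\sum_t\|w_t-(1-r)^2k_tz_t\|\le C.$$

Put $L=h^{p+1}+\max_{1\le t\le n}|\epsilon_t|$. Using (4.2), we obtain, uniformly in $x$ and $r$,

$$\Gamma_r=(1-r)^2\Gamma+O(1/N),\qquad T_r=(1-r)^2T+O(L/N),\qquad T=O(L).$$

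Since $1-r\ge1-r_0>0$ and $\|\Gamma^{-1}\|\le C$, the matrix $\Gamma_r$ is invertible for large $n$, with $\Gamma_r^{-1}=(1-r)^{-2}\Gamma^{-1}+O(1/N)$. Thus $\Gamma_r^{-1}T_r=\Gamma^{-1}T+O(L/N)$, which is (3.1). ∎

**PROOF OF THEOREM 2.**

The innovations $e_t=\epsilon_t-\rho\epsilon_{t-1}$ have a finite moment of order $\delta$, and their mixing coefficients vanish. So Proposition 2 applies to them. Summing (1.4) over $I=\{j,\dots,l\}$ gives

$$(1-\rho)S(I)=\sum_{t\in I}e_t+\rho(\epsilon_{j-1}-\epsilon_l).$$

By (2.3), and since $M_n$ eventually exceeds $|\epsilon_0|$, the last term is almost surely at most $2M_n$ in absolute value for all large $n$. Also

$$\frac{M_n}N=\frac{\theta_n}{b_n\ln n}=o(\theta_n). \tag{4.7}$$

Hence (2.5) holds for $\{\epsilon_t\}$, and Proposition 1 gives (2.6). Proposition 3, together with (2.3) and (4.7), then gives (3.2). ∎

**PROOF OF THEOREM 3.**

The process $\epsilon_t=\sum_{k\ge0}\rho^ke_{t-k}$ is ergodic. By the ergodic theorem, almost surely,

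$$\frac1n\sum_{t=1}^n\epsilon_t^2\to E\epsilon_1^2>0,\qquad \frac1n\sum_{t=1}^{n-1}\epsilon_t\epsilon_{t+1}\to\rho\,E\epsilon_1^2.$$

By A.9 and the Cauchy–Schwarz inequality, these limits are unchanged when $\epsilon_t$ is replaced by $\hat\epsilon_t$. Hence $\hat\rho_n\to\rho$ almost surely.

Choose $r_0\in(|\rho|,1)$. Almost surely, $\hat\rho_n\in[-1,r_0]$ for all large $n$, so (3.2) gives (2.6) for $\hat\beta_{F,n}$. Finally, apply (3.1) at $r=\hat\rho_n$ and at $r=\rho$. With (2.3) and (4.7), the triangle inequality gives (3.3). ∎
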